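# A Single Online Agent Can Learn Deterministic Congestion Mean Field Games at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning stationary discounted mean field games (MFGs) usually assume that fixed-point iteration contracts. This fails already for two parallel roads. The Lasry–Lions argument does not fill the gap, because agents discount the future while the stationary population does not. We remove the assumption for games with deterministic moves, random turnover, and nondecreasing local congestion costs. The key is a monotonicity inequality in which cost differences are raised to a power fixed by the discount factor and the turnover rate. At every discount factor, we prove that the equilibrium value function is unique. For piecewise linear costs, an exact unregularized equilibrium is computable in time polynomial in the input size and the mean lifetime of an agent. For unknown Lipschitz costs, a single online agent learns an $\epsilon$-equilibrium with $\operatorname{polylog}(1/\epsilon)$ samples and computation, provided rewards are noiseless and the turnover law is known. Otherwise $\widetilde O(\epsilon^{-2})$ samples suffice. Random moves of any fixed bias can destroy uniqueness.

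## 1 Introduction

A stationary mean field Nash equilibrium (MFNE) consists of a policy that is optimal against a population, and a population that is invariant under that policy. Fixed-point iteration (FPI) alternates between these two requirements. Zhang, Chen and Di [1] proposed QM iteration (QMI), in which one agent approximates FPI along its own trajectory. They gave an $\widetilde O(\epsilon^{-2})$ sample bound when FPI is a contraction.

Three obstacles separate such guarantees from the traffic applications that motivate them.

1. *Congestion games need not be contractive.* On two identical parallel roads, the best response sends everybody to the emptier one, and FPI oscillates. Regularization can restore contraction, but it changes the equilibrium [2].
2. *The usual monotonicity argument does not apply.* It needs the value equation and the population equation to be adjoint. In a stationary discounted game they weight time differently.
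3. *Some structure is necessary.* General stationary MFGs are PPAD-complete [3].

The network routing experiment of [1] suggests which structure to use. There, moves are deterministic and each location has its own congestion cost. We therefore ask:

> *Does this structure alone let one agent learn the unregularized equilibrium efficiently, however impatient the agents are?*

We show that it does. Suppose a fraction $\rho$ of the population survives each step and the discount factor is $\gamma$. Along a route of $k$ steps, mass shrinks by $\rho^k$ and perceived cost shrinks by $(\gamma\rho)^k$. On every route, the first factor is the $p$-th power of the second, where

$$p=\frac{\log\rho}{\log(\gamma\rho)}.$$

We turn this observation into an inequality that replaces both monotonicity and contraction.

**Contributions.**

- We prove a power-law monotonicity inequality with a polynomial constant (Lemma 2). It gives uniqueness at every discount factor (Theorem 1). With any other exponent, the best constant is exponential in the size of the network.
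- We compute exact equilibria for piecewise linear costs in time polynomial in the input size and $1/(1-\rho)$ (Theorem 2).
- We give a single-trajectory learner for unknown Lipschitz costs (Theorem 3). Its error measure is halved in each outer iteration, up to a discretization term. The learner also handles games without turnover, such as the routing game of [1] (Corollary 1).

**Related work.** Contraction or small Lipschitz constants underlie the guarantees in [1, 4, 5] and the recent average-reward results of [6]. Without contraction, the method of [7] reaches a neighborhood of equilibrium. Monotonicity gives algorithms when values and populations weight time alike. This covers finite horizons [8, 9], discounted occupation measures [10], and ergodic costs [11]. Undiscounted routing is a convex program [12]. We know of no earlier polynomial-time algorithm for the class studied here.

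Several older ideas enter our proofs.

- Order arguments for lossless nonlinear networks appear in [13, 14]. Sign vectors of two different subspaces are used to prove uniqueness in [15].
- With exponent one, Lemma 2 has the form of the $P_*(\kappa)$ condition of Kojima et al. [16], whose path-following scheme we adapt. Inverse-power barriers [17] and auxiliary arcs for initializing lossy flows [18] are standard.
- Slopes that are powers of a common base were exploited for rent division in [19].
- Refining a piecewise linear model around the current solution follows the proximity scaling of Hochbaum and Shanthikumar [20].

The new ingredient is the inequality with exponent $p$. It makes these methods polynomial on a problem that is not a monotone one.

## 2 Preliminaries

### 2.1 Mean Field Games

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S\ge2$ and $A$. The discount factor is $\gamma\in(0,1)$.

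**Assumption 1 (Deterministic moves with turnover).** There are a successor map $F$, a survival probability $\rho\in(0,1)$, and a restart law $\nu\in\Delta(\mathcal S)$ such that

$$P(s'\mid s,a)=\rho\,\mathbf 1\{s'=F(s,a)\}+(1-\rho)\nu(s').$$

**Assumption 2 (Local congestion).** The reward is

$$r(s,a,\mu)=-b(s,a)-c_s(\mu(s)).$$

Here $b(s,a)\in[0,1]$. Each $c_s:[0,1]\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $c_s(0)=0$ and $L\ge1$.

Write

$$H=\frac1{1-\rho},\qquad g=\gamma\rho,\qquad p=\frac{\log\rho}{\log g}\in(0,1).$$

Then $g^p=\rho$ and $1/p\le1+H\log(1/\gamma)$. The mean lifetime $H$ also controls mixing, and every policy $\pi$ has a unique invariant law $\mu_\pi$. Let $Q_M$ be the optimal action-value function for the reward $r(\cdot,\cdot,M)$.

**Definition 1 (Equilibrium).** A pair $(\pi,M)$ is an *$\epsilon$-MFNE* if $\|M-\mu_\pi\|_1\le\epsilon$ and, for the reward $r(\cdot,\cdot,M)$, the discounted value of $\pi$ is within $\epsilon$ of optimal at every state. An *MFNE* is a $0$-MFNE.

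This is the greedy equilibrium of [1], with mixing allowed among tied actions. One exists by Kakutani's theorem: map each stationary state-action law to the set of such laws supported on the actions that are optimal against it.

### 2.2 Network Formulation

A *network* has $n$ nodes and $m$ arcs. An arc $e$ has a tail $e^-$, a head $e^+$, and a length $k_e\in\{0,1\}$. The head may be an exit $\varnothing$. For $\beta\in\{g,\rho\}$ and $z\in\mathbb R^n$, define

$$(B_\beta z)_e=z_{e^-}-\beta^{k_e}z_{e^+},\qquad z_\varnothing=0.$$

Each arc has an interval $[l_e,u_e]$ with $l_e<u_e$, and a continuous nondecreasing cost $c_e$. The nodes have supplies $d\in\mathbb R^n$.

**Definition 2 (Network equilibrium).** A flow $f\in\prod_e[l_e,u_e]$ and a potential $V\in\mathbb R^n$ form an equilibrium if $B_\rho^\top f=d$ and the *tension* $\tau=B_gV$ satisfies

$$f_e>l_e\ \Rightarrow\ \tau_e\ge c_e(f_e),\qquad f_e<u_e\ \Rightarrow\ \tau_e\le c_e(f_e).\tag{1}$$

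The network of a game has two nodes $s,\bar s$ for each state, with supplies $d_s=(1-\rho)\nu(s)$ and $d_{\bar s}=0$. Its arcs all have interval $[0,2]$ and are of two kinds.

- The *state arc* $s\to\bar s$ has length $0$ and cost $c_s$, extended as a constant beyond $1$.
- The *action arc* $\bar s\to F(s,a)$ has length $1$ and cost $b(s,a)$.

**Lemma 1 (Equivalence).** Every MFNE $(\pi,\mu)$ gives a network equilibrium with flows $\mu(s)$ and $\mu(s)\pi(a\mid s)$. Its potential can be chosen so that $0\le V\le2/(1-g)$ and each state arc has tension $c_s(\mu(s))$. Conversely, every equilibrium flow comes from an MFNE.

The proof is in Appendix A. We always use this choice of potential for an MFNE.

## 3 Power-Law Monotonicity

The difference of two feasible flows lies in $\ker B_\rho^\top$. The difference of two tensions lies in $\operatorname{im}B_g$. If $g$ were equal to $\rho$, these spaces would be orthogonal, which is the identity behind the Lasry–Lions argument. The next lemma is a substitute for $g<\rho$.

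**Lemma 2 (Power-law monotonicity).** In any network, let $\Lambda=nH+1$. For all $x\in\ker B_\rho^\top$ and $y\in\operatorname{im}B_g$,

$$\sum_e|x_e|\,|y_e|^p\ \le\ \Lambda\sum_{e:\,x_ey_e<0}|x_e|\,|y_e|^p.\tag{2}$$

*Proof.* A nonzero vector in a subspace is *elementary* if its support is minimal. We use Rockafellar's decomposition [21]: every vector $y$ in a subspace of dimension at most $n$ is a sum of at most $n$ elementary vectors $v$, each satisfying $v_e\ne0\Rightarrow v_ey_e>0$.

We first describe the elementary vectors of $\operatorname{im}B_g$. Let $v=B_gz^0$ be one. Partition the nodes where $z^0\ne0$ into classes, putting $i$ and $j$ together when $z^0_i/z^0_j$ is an integer power of $g$. For a class $C$, let $z^C$ equal $z^0$ on $C$ and zero elsewhere.

If $v_e=0$, then either $z^0$ vanishes at both ends of $e$, or both ends lie in one class. In either case $(B_gz^C)_e=0$ for every $C$. Since $v=\sum_CB_gz^C$, some summand is nonzero, and minimality makes it proportional to $v$. Hence

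$$v=\lambda B_gz\qquad\text{with }\lambda\ne0\text{ and }z_i\in\{0\}\cup g^{\mathbb Z}\text{ for all }i.$$

Define $\hat v=\operatorname{sgn}(\lambda)|\lambda|^pB_\rho(z^p)$, taking powers entrywise. For an arc $e$, put $a=z_{e^-}$ and $a'=g^{k_e}z_{e^+}$. Because $g^p=\rho$,

$$v_e=\lambda(a-a'),\qquad \hat v_e=\operatorname{sgn}(\lambda)|\lambda|^p\big(a^p-(a')^p\big).$$

So $v_e$ and $\hat v_e$ have the same sign. If $a\ne a'$, then $t=\min(a,a')/\max(a,a')$ lies in $[0,g]$, and

$$\frac{|\hat v_e|}{|v_e|^p}=\frac{1-t^p}{(1-t)^p}\in[1-\rho,\ 1].$$

The upper bound follows from subadditivity of $t\mapsto t^p$.

Now let $v$ be a term in the decomposition of $y$. Since $\hat v\in\operatorname{im}B_\rho$, we have $\langle x,\hat v\rangle=0$. Also $|v_e|\le|y_e|$. Therefore

$$(1-\rho)\sum_{x_ey_e>0}|x_e||v_e|^p\le\sum_{x_ey_e>0}|x_e\hat v_e|=\sum_{x_ey_e<0}|x_e\hat v_e|\le\sum_{x_ey_e<0}|x_e||y_e|^p.$$

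Sum over the at most $n$ terms and use $|y_e|^p\le\sum_v|v_e|^p$. Adding the arcs with $x_ey_e<0$ gives (2). ∎

**Theorem 1 (Uniqueness).** Under Assumptions 1 and 2, for every $\gamma\in(0,1)$, all MFNE have the same congestion costs $c_s(\mu(s))$, and hence the same optimal value function $Q^*$. The mass $\mu(s)$ is unique whenever $c_s$ is strictly increasing.

*Proof.* Take two equilibria of any network, and put $x=f-f'$ and $y=\tau-\tau'$. By (1),

$$x_ey_e\ge x_e\big(c_e(f_e)-c_e(f'_e)\big)\ge0.$$

The right side of (2) therefore vanishes, so

$$x_ey_e=0\quad\text{for every arc }e.\tag{3}$$

It follows that $c_e(f_e)=c_e(f'_e)$ for every $e$. Apply Lemma 1. ∎

**Remark 1 (The exponent is forced).** Take a directed ring with unit-length arcs $e_i:i\to i+1$ modulo $2k$, where $k\ge2$. Add a bypass of $k+1$ arcs from node $0$ to node $k+1$.

For $0\le i\le k$, let $x$ equal $\rho^i$ on $e_i$ and $-\rho^i$ on the corresponding bypass arc. Let $y=B_gz$, where $z_i=g^{-i}$ for $1\le i\le k$. All other entries of $x$ and $z$ are zero.

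With exponent $p'$, the only nonzero terms in (2) are $1$ on $e_0$ and $(\rho g^{-p'})^k$ on $e_k$. The products $x_ey_e$ on these two arcs have opposite signs. Considering $\pm y$ shows that the constant must be exponential in $k$ unless $p'=p$. In particular, $p'=1$ requires a constant of at least $\gamma^{-k}$. Reweighting the arcs does not help, since a second bypass from $k$ to $1$ exchanges the roles of $e_0$ and $e_k$.

## 4 Proposed Methods

### 4.1 Planning Along a Power-Law Path

Let $q=1/p$. For a parameter $\omega>0$, replace each arc cost by

$$\varphi_e(f;\omega)=c_e(f)-\frac{\omega}{(f-l_e)^q}+\frac{\omega}{(u_e-f)^q}.\tag{4}$$

The planner uses Newton steps to follow the solution of $B_\rho^\top f=d$ and $B_gV=\varphi(f;\omega)$ as $\omega$ decreases.

The exponent $q$ is dictated by Lemma 2. At distance $\Delta$ from an endpoint, the barrier has size $\omega\Delta^{-q}$. The product $\Delta\cdot(\omega\Delta^{-q})^p=\omega^p$ is then the same on every arc. This is what allows (2) to bound the relative length of each Newton step.

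**Theorem 2 (Exact computation).** Under Assumptions 1 and 2, suppose the costs are piecewise linear and all data, including $\gamma$, are rational. An exact MFNE can be computed in time polynomial in the binary input size and $H$.

The proof is in Appendix B.

### 4.2 Online Probing Iteration

The agent follows one trajectory. At state $s_t$, it chooses an action $a_t$ and a reference population $M_t\in\Delta(\mathcal S)$. It observes the next state, whether a restart occurred, and $r(s_t,a_t,M_t)$ plus conditionally centered $\sigma$-sub-Gaussian noise. The rewards in [1] correspond to $\sigma=0$.

As in [1, 7], rewards are evaluated at a population that the agent supplies. Our agent also uses this access to probe populations other than its current estimate. It knows $\mathcal S,\mathcal A,\gamma,L$ and $\sigma$. Numerical parameters given to it are rational.

**Assumption 3 (Exploration).** We have $\rho\ge1/2$, and one known policy $\pi^{\rm ex}$ satisfies $\mu_{\pi^{\rm ex}}(s)\pi^{\rm ex}(a\mid s)\ge\lambda_{\min}>0$ for all $s,a$.

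**Measurements.** The agent measures $b(s,a)$ by setting $M_t(s)=0$. It measures $c_s(x)$ by setting $M_t(s)=x$ and subtracting the measured action cost. Observations are averaged and rounded to accuracy $\zeta$, then clipped to $[0,1]$.

Each new measurement of $c_s(x)$ is also clipped to be at least all earlier measurements at points $x'\le x$, and at most all those at points $x'\ge x$. The record is then nondecreasing. Because $c_s$ is nondecreasing, clipping preserves accuracy $\zeta$.

**Grids.** Let $h=2^{-K}$ and $\alpha\in(0,1)$. A grid *adapted to* $m^0\in[0,1]$ is a subset of $h\mathbb Z\cap[0,1]$ that contains $0$ and $1$, and whose cells $I$ satisfy

$$|I|\le h+\alpha\operatorname{dist}(m^0,I).\tag{5}$$

To build one, start from a lattice cell containing $m^0$ and move outward by the largest permitted steps. This uses $O(\alpha^{-1}\log(1/h))$ points.

> **Algorithm 1: Probing iteration**
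>
> 1. Set $\zeta=\epsilon(1-\gamma)/16$, $K=\lceil\log_2(5SL/\zeta^2)\rceil$, and $h=2^{-K}$.
> 2. Follow $\pi^{\rm ex}$ to record $F$ and measure $b$. If $(\rho,\nu)$ is unknown, replace it by its empirical estimate. Set $\alpha=1/(6\Lambda)$, where $\Lambda$ is the constant of Lemma 2 for the resulting network.
> 3. For $k=0,\dots,K$:
>    - For each $s$, choose a grid adapted to $M_{k-1}(s)$. For $k=0$, use $\{0,1\}$.
>    - Follow $\pi^{\rm ex}$ until every $c_s$ has been measured on its grid. Let $\hat c_s^{\,k}$ be the linear interpolant.
>    - Compute an exact MFNE $(\pi_k,M_k)$ of the interpolated game by Theorem 2.
> 4. Return $(\pi_K,M_K)$.

### 4.3 Comparison with QMI

| | QMI [1] | Algorithm 1 |
|---|---|---|
| Condition on the game | contractive FPI, smooth dependence on $Q$ | Assumptions 1 and 2 |
| Exploration required of | every policy $\Gamma_\pi(Q)$ | one policy |
| Source of linear convergence | assumed | Lemma 2 |
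| Dependence on accuracy | $\widetilde O(\epsilon^{-2})$ | $\operatorname{polylog}(1/\epsilon)$ if $\sigma=0$ and $(\rho,\nu)$ is known, otherwise $\widetilde O(\epsilon^{-2})$ |
| Builds a model | no | yes |

## 5 Sample Complexity Analysis

Suppose all measurements have accuracy $\zeta$. For each $s$, there is a nondecreasing function $\tilde c_s:[0,1]\to[0,1]$ that agrees with the entire record and satisfies $\|\tilde c_s-c_s\|_\infty\le\zeta$. To obtain it, clip $c_s(x)$ between the largest measurement at or below $x$ and the smallest measurement at or above $x$.

The *defect* of a point $(m,t)\in[0,1]^2$ is

$$\operatorname{def}_s(m,t)=\sup\Big\{|m-x|\,|t-\tilde c_s(x)|^p:\ x\in[0,1],\ (m-x)\big(t-\tilde c_s(x)\big)<0\Big\},$$

with $\sup\varnothing=0$. It measures how far the point is from fitting on the monotone graph of $\tilde c_s$. Here $p$ is the exponent of the planner's network. Put

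$$E_k=\sum_s\operatorname{def}_s\big(M_k(s),\ \hat c_s^{\,k}(M_k(s))\big).$$

**Lemma 3 (Progress of an outer iteration).** For $k\ge1$, we have $E_k\le E_{k-1}/2+2Sh$.

The proof has two parts. Lemma 2 shows that consecutive equilibria are within $O(\Lambda E_{k-1})$ of each other in the sense of (2), up to the lattice spacing. The grid then makes the new defect only an $\alpha$-fraction of that distance. Details are in Appendix C.1.

**Theorem 3 (Sample complexity of probing iteration).** Let Assumptions 1–3 hold, let $\epsilon,\delta\in(0,1)$, and put

$$\iota=\log\frac{SAHL}{\epsilon\,\delta\,\lambda_{\min}(1-\gamma)}.$$

With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-MFNE and satisfies the following bounds.

1. If $(\rho,\nu)$ is known, then $M_K=\mu_{\pi_K}$, and the number of samples is
$$O\left(\frac{SH^2\iota^3}{\lambda_{\min}}\left(1+\frac{\sigma^2\iota}{(1-\gamma)^2\epsilon^2}\right)\right).$$
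2. If $(\rho,\nu)$ is unknown, then $O\big((S+\iota)(H^2+(1-\gamma)^{-4})\epsilon^{-2}\big)$ further samples suffice.

The running time is polynomial in these bounds and the encoding length of the known parameters.

The proof is in Appendix C.2. With noiseless rewards and known turnover, the accuracy, the Lipschitz constant and the horizon $1/(1-\gamma)$ enter only through logarithms. Appendix C.3 also bounds the distance to $Q^*$.

## 6 Examples

**Routing game on a network.** In the Sioux Falls game of [1], states are roads and an action selects the next road. Congestion costs are quadratic, and a restart road carries a fixed reward. After an affine rescaling of rewards, Assumption 2 holds. This game has no turnover, but the planner can introduce a small artificial one.

**Corollary 1 (No turnover).** Suppose transitions are deterministic, the transition graph is strongly connected, Assumption 2 holds, and $\sigma=0$. For every $\gamma\in(0,1)$, a single online agent finds $(\pi,M)$ such that $\pi$ is $\epsilon$-optimal against $M$ at every state and $\|MP_\pi-M\|_1\le\epsilon$. It uses

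$$\widetilde O\left(S^2A+\frac{S^3}{(1-\gamma)^2\epsilon}\right)$$

samples and polynomial computation.

The proof is in Appendix C.4. The ring-road game of [1] is outside our class, because its reward does not separate the action from the density.

**Random moves destroy uniqueness.** Fix $\gamma,\rho\in(0,1)$ and any coin bias $\vartheta\in(0,1)$. Since $g<\rho$, there are positive integers $j,k$ with $g^k<\vartheta^j<\rho^k$. Agents restart at an origin that offers two routes to a state $X$.

- Route 1 takes $j$ steps. At each step it continues with probability $\vartheta$ and otherwise enters a sink.
- Route 2 takes $j+k$ deterministic steps and charges an initial toll $T$.

From $X$, agents enter the sink and stay there until they restart. Set $c_X(x)=x$, and let all other costs vanish.

If everybody uses route 1, the mass at $X$ is $m_1=(1-\rho)\rho^j\vartheta^j$. If everybody uses route 2, it is $m_2=(1-\rho)\rho^{j+k}>m_1$. Route 2 is strictly preferred exactly when

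$$T<g^j(\vartheta^j-g^k)\,\mu(X).$$

Take $T=g^j(\vartheta^j-g^k)(m_1+m_2)/2$. Then both choices are equilibria, with different congestion costs. Thus Theorem 1 depends on deterministic moves as well as on crowd aversion.

## 7 Conclusion

In deterministic congestion games, discounting replaces the Lasry–Lions identity by a power-law inequality. That inequality yields uniqueness, exact planning, and a linearly convergent online learner, with neither contraction nor regularization. Our learner builds a model, and its cost is polynomial in $H$. Whether a model-free method can match it, and whether the dependence on $H$ can be made logarithmic, remain open.

# Appendix

## A Proof of Lemma 1

Fix $\mu$, and let $W$ be the unique solution of

$$W_s=c_s(\mu(s))+\min_a\{b(s,a)+gW_{F(s,a)}\}.$$

Substitution into the Bellman equation shows that the optimal discounted cost in the game is

$$W_s+\frac{\gamma(1-\rho)}{1-\gamma}\langle\nu,W\rangle.$$

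Hence the optimal actions are exactly the minimizers in the equation for $W$.

Write $\mu(s)$ and $f_{sa}$ for the flows on state arcs and action arcs. The equation $B_\rho^\top f=d$ reads

$$\sum_af_{sa}=\mu(s),\qquad \mu(s)=(1-\rho)\nu(s)+\rho\sum_{(s',a):\,F(s',a)=s}f_{s'a}.$$

These are the stationarity equations. They force $\sum_s\mu(s)=1$, so no upper bound is active.

Given an MFNE, set $V_s=W_s$ and $V_{\bar s}=W_s-c_s(\mu(s))$. This potential satisfies (1) and has the stated properties.

Conversely, take a network equilibrium. Condition (1) gives

$$V_s\le c_s(\mu(s))+b(s,a)+gV_{F(s,a)},$$

with equality when $f_{sa}>0$. Iterating yields $V_s\le W_s$. An action with positive flow leads to a state with positive mass. So, from any state with positive mass, following such actions forever costs exactly $V_s$. Therefore $V_s=W_s$ on the support of $\mu$, and every action with positive flow is optimal. Set $\pi(a\mid s)=f_{sa}/\mu(s)$ on the support, and choose optimal actions elsewhere. ∎

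## B Analysis for the Planner

This section proves Theorem 2.

### B.1 Preparing the Network

Consider a state arc with breakpoints $0=x_0<\dots<x_j=2$. Replace it by parallel arcs, where arc $i$ has interval $[0,x_i-x_{i-1}]$ and affine cost $c_s(x_{i-1}+\cdot)$. An original equilibrium lifts to the new network by filling these arcs in order.

Conversely, suppose the parallel arcs satisfy (1), with flows $f_i$, total flow $f$, and common tension $\tau$.

- If $f>0$, the last nonempty arc $i$ gives $\tau\ge c_s(x_{i-1}+f_i)\ge c_s(f)$.
- If $f<2$, the first unsaturated arc $i$ gives $\tau\le c_s(x_{i-1}+f_i)\le c_s(f)$.

So we may assume that all costs are affine.

Let $C=1+2/(1-g)$. At each node $i$, add two *auxiliary arcs* to the exit. One has interval $[0,U_i^+]$ and cost $C$. The other has interval $[-U_i^-,0]$ and cost $-C$. Choose rational $U_i^\pm\ge1$ of polynomial size so that the vector of all interval midpoints satisfies $B_\rho^\top f=d$. This only prescribes the differences $U_i^+-U_i^-$.

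An MFNE extends to this network with zero auxiliary flows, and its potential satisfies $|V_i|<C$. If another equilibrium had nonzero flow on an auxiliary arc, the two equilibria would have $x_ey_e>0$ on that arc, contradicting (3). It therefore suffices to solve the enlarged network. Let $m$ be its number of arcs. It still has $n=2S$ nodes.

### B.2 Following the Path

Put $G=m\Lambda\ge2$. Choose a rational $\theta$ between $(256q^2G^2)^{-1}$ and $(128q^2G^2)^{-1}$. For a flow in the interior of its intervals, define

$$\Delta_e=\min\{f_e-l_e,\ u_e-f_e\},\qquad w_e=\omega\Delta_e^{-q},\qquad R_e=\varphi_e(f_e;\omega)-(B_gV)_e.$$

Note that $\Delta_ew_e^p=\omega^p$. Call $(f,V,\omega)$ *centered* if $f$ is interior, $B_\rho^\top f=d$, and $|R_e|\le\theta w_e$ for all $e$.

At the midpoints, the two barrier terms in (4) cancel. So the midpoint flow with $V=0$ is centered for any $\omega\ge\theta^{-1}\max_e|c_e(f_e)|\Delta_e^q$. We start there.

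From a centered point, replace $\omega$ by $(1-\theta)\omega$. The barrier part of $\varphi_e$ has absolute value at most $w_e$. Hence the updated quantities satisfy

$$|R_e|\le\frac{2\theta}{1-\theta}\,w_e\le3\theta w_e.$$

Let $D$ be the diagonal matrix with entries $D_e=\partial_f\varphi_e(f_e;\omega)\ge w_e/\Delta_e$. Solve

$$B_\rho^\top x=0,\qquad B_gz-Dx=R,\tag{6}$$

and move to $(f+x,V+z)$.

The square system (6) is nonsingular. Indeed, if $R=0$, then $B_gz=Dx$, and Lemma 2 gives $x=0$. The auxiliary arcs then give $z=0$.

**Lemma 4 (Newton step).** If $|R_e|\le4\theta w_e$ and $D_e\ge w_e/\Delta_e$ for all $e$, then the solution of (6) satisfies $|x_e|\le4G\theta\Delta_e$ for all $e$.

*Proof.* Put $y=B_gz$. If $x_ey_e<0$, then $|y_e|+D_e|x_e|=|R_e|$. On such an arc,

$$|x_e||y_e|^p\le4\theta\Delta_e\,(4\theta w_e)^p=(4\theta)^{1+p}\omega^p.$$

By Lemma 2, every arc therefore satisfies $|x_e||y_e|^p\le G(4\theta)^{1+p}\omega^p$.

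If $|x_e|<8\theta\Delta_e$, the claim holds because $G\ge2$. Otherwise $|y_e|\ge D_e|x_e|-|R_e|\ge4\theta w_e$. Substituting this into the previous bound gives $|x_e|\le4G\theta\,\omega^p/w_e^p=4G\theta\Delta_e$. ∎

Let $\xi=4G\theta\le1/(64q)$. By Lemma 4, the new flow is interior. Since $c_e$ is affine, along the step we have

$$|\partial_f^2\varphi_e|\le q(q+1)\,\omega\big((1-\xi)\Delta_e\big)^{-q-2}.$$

The new residual is the Taylor remainder of $\varphi_e$. Its absolute value is at most

$$\tfrac12q(q+1)(1-\xi)^{-q-2}\xi^2w_e\le2q^2\xi^2w_e\le\tfrac14\theta w_e.$$

The new barrier size satisfies $w_e^{\rm new}\ge(1+\xi)^{-q}w_e\ge0.9\,w_e$. So the new residual is at most $\theta w_e^{\rm new}/3$, and the new point is centered.

### B.3 Rounding to an Exact Equilibrium

We use two standard facts [22, Chapter 13]. Rational linear inequality systems can be solved in polynomial time. Moreover, if such a system of encoding size $N$ is feasible after relaxing each inequality by $2^{-\operatorname{poly}(N)}$, for a suitable fixed polynomial, then it is feasible.

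Choose $\eta\le\min_e(u_e-l_e)/4$, and stop once $\omega\le\eta^{q+1}$. Each arc then falls into one of three cases.

- **$\Delta_e\ge\eta$.** Then $w_e\le\eta$, so $|\tau_e-c_e(f_e)|\le2\eta$. Impose $\tau_e=c_e(f_e)$.
- **$f_e-l_e<\eta$.** Then $u_e-f_e\ge3\Delta_e$, so the barrier part of (4) is at most $-2w_e/3$. Centering gives $\tau_e\le c_e(f_e)$. Impose this inequality and $f_e=l_e$.
- **$u_e-f_e<\eta$.** Symmetrically, $\tau_e\ge c_e(f_e)$. Impose this inequality and $f_e=u_e$.

Together with conservation and the interval constraints, these conditions form a rational linear system in $(f,V)$. Its size is polynomial in the input size and does not depend on $\eta$. Every solution is an equilibrium, and the current point satisfies the system within $2\eta$. A choice of $\eta$ with polynomial $\log(1/\eta)$ therefore guarantees feasibility.

Solving the system and applying Lemma 1 gives an exact MFNE. Optimal actions outside the support are found by one more linear program.

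### B.4 Running Time

We have $q\le1+H\log(1/\gamma)$ and $\Lambda=2SH+1$. Hence $1/\theta$ is polynomial in the input size and $H$, as are the absolute logarithms of the initial and final values of $\omega$. The number of Newton steps is therefore polynomial.

It remains to control precision. A step changes each $\Delta_e$ by a factor of at most $2$. So all $\Delta_e$, $w_e$ and $D_e$ stay between $2^{-N'}$ and $2^{N'}$, for a polynomially bounded $N'$. The entries of $V$ have a similar upper bound, since they are the tensions of the auxiliary arcs.

In each step, replace $R$ and $D$ by rational approximations, rounding $D$ upward. Lemma 4 still applies, because it allows $4\theta$ in place of $3\theta$. Solve (6) exactly and round the new flows and potentials. Then restore conservation exactly by recomputing the flow on one auxiliary arc at each node.

With polynomially many bits, these operations keep the flow interior and add less than $\theta w_e^{\rm new}/3$ to each residual. This fits within the slack left in Section B.2. ∎

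## C Analysis for the Online Agent

### C.1 Proof of Lemma 3

Fix $s$ and write $\tilde c=\tilde c_s$. Let $(m^0,t^0)$ and $(m,t)$ be the mass and interpolated cost at $s$ in iterations $k-1$ and $k$. Put

$$\eta_s=\operatorname{def}_s(m^0,t^0),\qquad J_s=|m-m^0|\,|t-t^0|^p.$$

We prove two estimates:

$$(m-m^0)(t-t^0)<0\quad\Longrightarrow\quad J_s\le h+2\eta_s,\tag{7}$$

$$\operatorname{def}_s(m,t)\le h+\alpha\eta_s+\alpha J_s.\tag{8}$$

Let $I=[x_-,x_+]$ be a cell of the new grid that contains $m$. Then $\tilde c(x_-)\le t\le\tilde c(x_+)$. By monotonicity, every $x$ in the supremum defining $\operatorname{def}_s(m,t)$ lies in $I$.

If $m^0\in I$, then $|I|\le h$. Both estimates follow because costs lie in $[0,1]$.

Otherwise, by reflecting both coordinates, assume $a=x_--m^0>0$. Condition (5) and the definition of the defect give

$$|I|\le h+\alpha a,\qquad a\,\big(t^0-\tilde c(x_-)\big)_+^p\le\eta_s.\tag{9}$$

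Under the hypothesis of (7), we have $\tilde c(x_-)\le t<t^0$. Hence

$$J_s\le(a+|I|)\big(t^0-\tilde c(x_-)\big)^p\le h+(1+\alpha)\eta_s,$$

which proves (7).

For (8), write $m=x_-+\lambda|I|$ and $Y=\tilde c(x_+)-\tilde c(x_-)$. Linear interpolation gives $t-\tilde c(x_-)=\lambda Y$. A point $x>m$ contributes at most $|I|(\lambda Y)^p$ to the defect. A point $x<m$ contributes at most $\lambda|I|Y^p$, which is no larger because $\lambda\le\lambda^p$. Using (9), subadditivity, and $a\le m-m^0$,

$$\begin{aligned}\operatorname{def}_s(m,t)&\le|I|\big(t-\tilde c(x_-)\big)^p\\&\le h+\alpha a\Big(|t-t^0|^p+\big(t^0-\tilde c(x_-)\big)_+^p\Big)\\&\le h+\alpha J_s+\alpha\eta_s.\end{aligned}$$

Now apply Lemma 2 to the difference of the two model equilibria. They share the same transitions and action costs, so (1) gives $x_ey_e\ge0$ on every action arc. By (7),

$$\sum_sJ_s\le\Lambda(Sh+2E_{k-1}).$$

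Summing (8) over $s$, with $\alpha=1/(6\Lambda)$, gives

$$E_k\le Sh+\alpha E_{k-1}+\tfrac16(Sh+2E_{k-1})\le\tfrac12E_{k-1}+2Sh.\qquad∎$$

### C.2 Proof of Theorem 3

**Transition estimate.** Each step yields an independent draw from a fixed law on $\{\text{no restart}\}\cup\mathcal S$. Put

$$\chi=\epsilon\min\Big\{\frac1{2H},\ \frac{(1-\gamma)^2}4\Big\}.$$

After $O((S+\iota)/\chi^2)$ steps, the empirical law is within $\chi$ in $\ell_1$ with probability at least $1-\delta/3$. Once $F$ is recorded, every row of the estimated kernel $\hat P$ is within $\chi$ of the true row. The estimated survival probability is at least $1/4$, and the estimated lifetime is at most $2H$. If $(\rho,\nu)$ is known, this step is omitted and $\hat P=P$.

**Number of samples.** We have $K=O(\iota)$, and each grid has $O(SH\iota)$ points. By sub-Gaussian concentration and a union bound,

$$N=O(1+\sigma^2\iota/\zeta^2)$$

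repetitions make every measurement $\zeta$-accurate with probability at least $1-\delta/3$.

After $j$ steps of $\pi^{\rm ex}$, the chain is within $\rho^j$ of stationarity in total variation. So at the end of each block of $\lceil H\log(2/\lambda_{\min})\rceil$ steps, every state-action pair has conditional probability at least $\lambda_{\min}/2$.

By a Chernoff bound, $O(H\iota(N'+\iota)/\lambda_{\min})$ steps then give $N'$ visits to every pair. The constant can be chosen so that this holds in all phases with probability at least $1-\delta/3$. Since $\rho\ge1/2$, the same argument covers the observation of one transition without restart from every pair, which reveals $F$. Taking $N'=O(SH\iota N)$ and summing over iterations gives the stated sample bounds.

**Accuracy of the costs.** Since $E_0\le S$, Lemma 3 gives

$$E_K\le S2^{-K}+4Sh\le\zeta^2/L.$$

Let $m=M_K(s)$ and $t=\hat c_s^{\,K}(m)$. Suppose $t-c_s(m)=\zeta+a$ with $a>0$. Then $c_s(1)\ge t-\zeta=c_s(m)+a$, so the point $x=m+a/(2L)$ lies in $[0,1]$. Moreover,

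$$\tilde c_s(x)\le c_s(m)+a/2+\zeta=t-a/2.$$

Hence $E_K\ge\frac a{2L}(a/2)^p\ge a^2/(4L)$, which forces $a\le2\zeta$. The other sign is symmetric. Thus

$$\big|\hat c_s^{\,K}(M_K(s))-c_s(M_K(s))\big|\le3\zeta.\tag{10}$$

**Equilibrium error.** At population $M_K$, the model rewards and true rewards differ by at most $4\zeta$, and both lie in $[-2,0]$. Subtracting the policy evaluation equations shows that every policy's values in the two games differ by at most

$$\frac{4\zeta}{1-\gamma}+\frac{\chi}{(1-\gamma)^2}\le\frac\epsilon2.$$

Since $\pi_K$ is optimal in the model, it is $\epsilon$-optimal against $M_K$ in the true game.

Also, $M_K$ is invariant under $\hat P_{\pi_K}$, while $P_{\pi_K}$ contracts differences of probability vectors by a factor $\rho$ in $\ell_1$. Therefore $\|M_K-\mu_{\pi_K}\|_1\le H\chi\le\epsilon$. This distance is zero when $\hat P=P$.

Finally, all breakpoints lie in $h\mathbb Z$ and all measurements have fixed precision. The encoding size of the models is therefore polynomially bounded, uniformly in $k$. Theorem 2 gives the running time. ∎

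### C.3 Distance to the Equilibrium Value Function

Suppose $(\rho,\nu)$ is known. Let $x,y$ be the differences in flow and tension between the final model equilibrium and a true MFNE with population $\mu^*$.

By (1), (10), and the accuracy of the action costs, $x_ey_e<0$ implies $|y_e|\le3\zeta$. Also $\|x\|_1\le4$. Lemma 2 gives $|x_e||y_e|^p\le12\Lambda\zeta^p$ on every arc.

Put $a=|c_s(M_K(s))-c_s(\mu^*(s))|$. If $a\ge6\zeta$, the state arc of $s$ has $|x_e|\ge a/L$ and $|y_e|^p\ge a/2$. In either case,

$$a\le5\sqrt{L\Lambda\zeta^p},\qquad\text{and so}\qquad\|Q_{M_K}-Q^*\|_\infty\le\frac{5\sqrt{L\Lambda\zeta^p}}{1-\gamma}.$$

With noiseless rewards, decreasing $\zeta$ until the last bound is at most $\epsilon$ multiplies $\iota$ by $O(1/p)$. The cost remains polylogarithmic in $1/\epsilon$.

### C.4 Proof of Corollary 1

The agent records the graph by repeatedly walking along known arcs to a nearest untried state-action pair. Strong connectivity ensures that one is reachable until all pairs have been tried. This takes at most $S^2A$ steps. Afterward, each measurement takes at most $S$ steps.

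Run Algorithm 1 with any rational restart law and a rational survival probability $\hat\rho$ satisfying $\chi/4\le1-\hat\rho\le\chi/2$, where $\chi=\epsilon(1-\gamma)^2/4$. The model kernel is within $\chi$ of the true kernel, and its lifetime is $O(1/\chi)$. The algorithm therefore makes $\widetilde O(SA+S^2/\chi)$ measurements, which gives the sample bound.

The accuracy argument of Appendix C.2 shows that $\pi_K$ is $\epsilon$-optimal against $M_K$. Invariance of $M_K$ in the model gives $\|M_KP_{\pi_K}-M_K\|_1\le\chi\le\epsilon$. Theorem 2 bounds the computation. ∎
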